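\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,natbib,hyperref}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace}

\newcommand{\eqdef}{\coloneqq}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\Expc}[1]{\mathbb{E}_t\!\left[ #1 \right]}
\newcommand{\algo}{\textsf{Point-SAGA}\xspace}
\newcommand{\algi}{\textsf{iPoint-SAGA}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{A Sharp Minibatch Speedup\\ for the Point-SAGA Algorithm with Momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minibatch Point-SAGA, analyzed by \citet{con24}, minimizes a sum of $n$ smooth strongly convex functions by calling $s$ random proximity operators (proxs) per iteration. For a large condition number $\kappa$, its speedup is only $\sqrt{s}$. We add momentum and relaxation, and obtain the rate $1-1/(T_s+\sqrt{\kappa})$, where $T_s=\big(n+\sqrt{(n-1+\kappa)(n-1+1/\kappa)}\big)/(2s)$. No algorithm with the same sampling has a better rate than $1-1/T_s$. This determines the optimal rate, leading constant included, for all $s=o(\sqrt{n}+n/\sqrt{\kappa})$. For minibatches much larger than this threshold, our algorithm is faster, by a factor approaching $\sqrt{2}$, than the optimal method that uses all $n$ gradients at every iteration.
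\end{abstract}

\section{Introduction}

Many tasks in learning and signal processing come down to minimizing a sum with too many terms to process at every iteration. Stochastic proximal algorithms draw a few terms and access them through their proximity operators (proxs), defined by $\prox_\phi(x)\eqdef\argmin_{x'}\big(\phi(x')+\frac12\|x'-x\|^2\big)$ \citep{bau17}. These proxs can be evaluated in parallel, so it matters how much is gained by drawing more of them.

Let $\mathcal{X}$ be a Euclidean space, $n\geq 2$ and $[n]\eqdef\{1,\ldots,n\}$. We study the problem
\begin{equation}
\mathrm{Find}\ x^\star=\argmin_{x\in\mathcal{X}}\sum_{i=1}^n f_i(x).\label{eqpb}
\end{equation}
Every $f_i$ is $\mu$-strongly convex ($f_i-\frac\mu2\|\cdot\|^2$ is convex) and $L$-smooth ($\nabla f_i$ is $L$-Lipschitz), with $L>\mu>0$. We set $\kappa\eqdef L/\mu$ and $\ell\eqdef L-\mu$. The error of estimates $x^t$ of $x^\star$ and $g_i^t$ of $\nabla f_i(x^\star)$ is measured by
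\begin{equation*}
V^t\eqdef n\mu L\sqn{x^t-x^\star}+\sum_{i=1}^n\sqn{g_i^t-\nabla f_i(x^\star)}.
\end{equation*}
An algorithm has \emph{time constant} $T\geq1$ if $\Exp{V^t}\leq C(1-1/T)^tV^0$ for every $t$, with $C$ independent of $t$, $\mathcal{X}$ and the functions. It then reaches $\Exp{V^t}\leq\epsilon$ once $t\geq T\log(CV^0/\epsilon)$.

\citet{def16} introduced \algo, which calls one prox per iteration. \citet[Theorem 1]{con24} extended it to uniformly drawn minibatches of size $s\in[n]$. For every stepsize $\gamma>0$, they proved the time constant
\begin{equation}
T_{\mathrm{CR}}(\gamma)\eqdef\max\left\{1+\frac{L+\mu}{2\gamma\mu L},\ \frac{n}{s}\left(1+\gamma\frac{L+\mu}{2}\right)\right\},\label{eqcr}
\end{equation}
whose minimum is of order $n/s+\sqrt{n\kappa/s}$. To state our improvement, we define
\begin{equation*}
R\eqdef\sqrt{(n-1+\kappa)(n-1+1/\kappa)},\qquad T_s\eqdef\frac{n+R}{2s},\qquad s_{\mathrm{c}}\eqdef\frac{n+R}{2\sqrt{\kappa}}.
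\end{equation*}
We have $\max\{n,\sqrt{(n-1)\kappa}\}\leq R\leq n+\sqrt{n\kappa}$, so the critical minibatch size $s_{\mathrm{c}}$ is of order $\sqrt n+n/\sqrt\kappa$.

We propose an inertial variant, \algi, with the same assumptions, sampling and number of prox calls. It has the time constant
\begin{equation*}
T_s+\sqrt{\kappa}=(1+s/s_{\mathrm{c}})\,T_s,
\end{equation*}
and we prove that $T_s$ is a lower bound for every algorithm with this sampling. Thus, for $s\ll s_{\mathrm{c}}$, making $s$ prox calls in parallel is asymptotically as good as making them one after the other in the best possible way. For $s\gg s_{\mathrm{c}}$, we obtain the time constant $(1+o(1))\sqrt{\kappa/8}$, whereas full-gradient methods cannot go below $\sqrt\kappa/2$ \citep{dro22}.

The constants of \algo for $s=1$ were sharpened by \citet{zho20}. \citet{con25} allow for arbitrary sampling and composite objectives; in our setting, their complexity is still of order $n/s+\sqrt{n\kappa/s}$. The \emph{order} $n/s+\sqrt{n\kappa}/s+\sqrt\kappa$ is already attained by minibatch Katyusha and its loopless version, if a full gradient is counted as $n/s$ iterations \citep{all18,qia21}. Those results are tight only up to constant factors, as are the proximal lower bounds of \citet{woo16} and \citet{xie19}. Our contribution is to remove this factor for minibatches with $s\ll s_{\mathrm{c}}$, and to pass the full-gradient barrier when $s\gg s_{\mathrm{c}}$. The optimal constant for $s$ of order $s_{\mathrm{c}}$ or larger remains open in general, and we do not study other sampling rules.

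\begin{algorithm}[t]
\caption{\algi}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0=y^0\in\mathcal{X}$; $(g_i^0)_{i=1}^n\in\mathcal{X}^n$ with $\sum_i g_i^0=0$, for instance $g_i^0=0$;
\STATE minibatch size $s\in[n]$; stepsize $\gamma>0$; $T\geq1$; coefficients $\alpha,\beta,\eta,\theta$ from \eqref{eqpar}
\FOR{$t=0,1,\ldots$}
\STATE $u^t\eqdef\theta x^t+(1-\theta)y^t$
\STATE draw $\Omega^t$ uniformly among the subsets of $[n]$ of size $s$, independently of the past
\FOR{$i\in\Omega^t$}
\STATE $d_i^t\eqdef\frac1\gamma\big(u^t-\prox_{\gamma f_i}(u^t+\gamma g_i^t)\big)$\label{lined}
\ENDFOR
\STATE $d_\Omega^t\eqdef\frac1s\sum_{i\in\Omega^t}d_i^t$
\STATE $x^{t+1}\eqdef x^t+\frac1T(u^t-x^t)-\beta d_\Omega^t$
\STATE $y^{t+1}\eqdef u^t-\eta d_\Omega^t$
\STATE $g_i^{t+1}\eqdef g_i^t+\alpha\big(\mathbf{1}_{i\in\Omega^t}\,d_i^t-\frac sn d_\Omega^t\big)$ for every $i\in[n]$
\ENDFOR
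\end{algorithmic}
\end{algorithm}

\section{The \algi algorithm}

Algorithm~\ref{alg1} keeps a table of gradient estimates whose sum remains zero. The proxs are centered at a convex combination $u^t$ of two sequences $x^t$ and $y^t$, as in the accelerated gradient method \citep{nes04}. The correction $-\alpha\frac sn d_\Omega^t$ is common to all entries of the table and can be accumulated in a single vector. An iteration therefore costs $s$ proxs and $\mathcal{O}(s)$ vector operations, and no full pass is needed.

The coefficients depend on $\gamma>0$, $T\geq1$ and two momentum parameters $\sigma\in[0,1]$ and $\lambda\in[0,1)$. Let
\begin{gather*}
p\eqdef\frac sn,\qquad \omega\eqdef\frac{n-s}{s(n-1)}\leq\frac1s,\qquad a\eqdef1+\gamma L,\qquad c\eqdef1+\gamma\mu,\qquad\xi\eqdef\frac ac,\\
A\eqdef(1+\sigma)Lc+(1-\sigma)\mu a,\qquad B\eqdef(1-\sigma)a+(1+\sigma)c.
\end{gather*}
Choosing $\gamma>0$ is equivalent to choosing $\xi\in(1,\kappa)$, through $\gamma=(\xi-1)/(L-\xi\mu)$. We set
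\begin{equation}
\alpha\eqdef\frac{B}{2pT},\qquad\beta\eqdef\frac{A}{2\mu LT},\qquad\eta\eqdef\frac{\lambda a}{L},\qquad\theta\eqdef\frac{A}{A+2\sigma\ell T}.\label{eqpar}
\end{equation}

For comparison, minibatch \algo computes $x_i^{t+1}\eqdef\prox_{\gamma f_i}\big(x^t+\gamma g_i^t-\frac\gamma n\sum_jg_j^t\big)$ and $g_i^{t+1}\eqdef\nabla f_i(x_i^{t+1})$ for $i\in\Omega^t$. It keeps the other $g_i^t$ and takes the average of the $x_i^{t+1}$ as $x^{t+1}$. A finer analysis of this iteration could not give our result:

\begin{proposition}\label{prop1}
For every $\gamma>0$, any time constant of minibatch \algo is at least $\frac12\sqrt{n\kappa/s}$.
\end{proposition}
\begin{proof}
Take $f_i(x)=\frac12(\mu x_{(1)}^2+Lx_{(2)}^2)$ on $\mathbb{R}^2$ for every $i$. An iteration multiplies the first coordinate of $\Exp{x^t}$ by $1/c$, and the second coordinate of $\Exp{g_1^t-g_2^t}$ by $1-p/a$. Start with both nonzero. By Jensen's inequality, a time constant $T$ must satisfy
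\begin{equation*}
1-1/T\geq\max\{c^{-2},(1-p/a)^2\}\geq1-2\min\{\gamma\mu,p/(\gamma L)\}\geq1-2\sqrt{p/\kappa}.\qedhere
\end{equation*}
\end{proof}

\section{Linear Convergence Results}

\begin{theorem}\label{th1}
Let $s\in[n]$, $\gamma>0$, $\sigma\in[0,1]$, $\lambda\in[0,1)$ and $T\geq1$. Define $X\eqdef\frac{A^2}{4\mu Lac}$, $Y\eqdef\frac{B^2}{4ac}$ and $K\eqdef1-\frac\xi\kappa$, and suppose that
\begin{align}
X+\left(\frac1p-1\right)Y-\sigma\lambda K(2T-1)T&\leq T,\label{eqc1}\\
\omega X+\left(\frac1p-\omega\right)Y+\frac{\sigma\lambda^2K\omega}{1-\lambda}T^2+\sigma\left(\xi-\frac1\xi\right)T&\leq T.\label{eqc2}
\end{align}
Then $\sigma(\xi-1)<1$, and the iterates of \algi satisfy, for every $t\geq0$,
\begin{equation}
\Exp{V^t}\leq C\left(1-\frac1T\right)^tV^0,\qquad C\eqdef\frac{1+\sigma(\kappa-1)/(1-\lambda)}{1-\sigma(\xi-1)}.\label{eqrate}
\end{equation}
Moreover, with probability one, $x^t\to x^\star$ and $g_i^t\to\nabla f_i(x^\star)$ for every $i\in[n]$.
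\end{theorem}

\begin{corollary}\label{cor1}
Let $\xi_0\eqdef\sqrt{(n-1+\kappa)/(n-1+1/\kappa)}$. Theorem~\ref{th1} applies in the following cases.
\begin{enumerate}
\item[(i)] For every $s$ and $\gamma$, with $\sigma=\lambda=0$ and $T=Y/p+\max\{X-Y,\omega(X-Y)\}$. Then $C=1$ and $T\leq T_{\mathrm{CR}}(\gamma)-1$.
\item[(ii)] For every $s$, with
\begin{equation*}
T=T_s+\sqrt\kappa,\qquad\xi=\xi_0,\qquad\lambda=\frac{\sqrt\kappa}{T},\qquad\sigma=\frac{\lambda}{3\xi}.
\end{equation*}
Then $C\leq2\kappa^{3/2}$.
\item[(iii)] For every $\lambda\in(0,1)$, as soon as $s/s_{\mathrm{c}}$ exceeds a threshold that depends only on $\lambda$, with
\begin{equation*}
T=\frac{1}{\lambda^2}\sqrt{\frac\kappa8},\qquad\xi=\xi_0\sqrt{\frac{s}{s_{\mathrm{c}}}},\qquad\sigma=\frac\lambda\xi.
\end{equation*}
\end{enumerate}
\end{corollary}

To assess these rates, we consider all \emph{minibatch algorithms}, defined as follows. At iteration $t$, the algorithm is given the random set $\Omega^t$. For every $i\in\Omega^t$, it chooses a point $z\in\mathcal{X}$ and a stepsize $\gamma\geq0$, and receives $z'=\prox_{\gamma f_i}(z)$, $f_i(z')$ and $\nabla f_i(z')$. Gradient calls correspond to $\gamma=0$. These choices, and the estimates $x^t,g_1^t,\ldots,g_n^t$, are arbitrary measurable functions of the sets drawn so far, of the replies in iterations $0,\ldots,t-1$, and of an independent random seed. The algorithm knows $n,s,\mu,L$ and starts from $x^0=g_i^0=0$. There is no linear span or boundedness assumption.

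\begin{theorem}\label{th2}
Let $\kappa'\eqdef1+\frac2n\lfloor\frac n2\rfloor(\kappa-1)$ and $T_\infty\eqdef(\sqrt{\kappa'}+1)^2/(4\sqrt{\kappa'})$. For every minibatch algorithm and every $t\geq0$,
\begin{equation*}
\sup\frac{\Exp{V^t}}{V^0}\geq\left(1-\frac{1}{\max\{T_s,T_\infty\}}\right)^t,
\end{equation*}
where the supremum is over all instances of \eqref{eqpb} with $V^0>0$, in all finite dimensions.
\end{theorem}

\begin{corollary}\label{cor2}
Let $T^\star$ be the infimum of the time constants of all minibatch algorithms. For all $n$, $s$ and $\kappa$,
\begin{equation*}
T_s\leq T^\star\leq T_s+\sqrt\kappa\leq\min\{1+s/s_{\mathrm{c}},\,6\}\,T^\star.
\end{equation*}
In particular, $T^\star=(1+o(1))T_s$ when $s/s_{\mathrm{c}}\to0$. When $s/s_{\mathrm{c}}\to\infty$,
\begin{equation*}
\frac14-o(1)\leq\frac{T^\star}{\sqrt\kappa}\leq\frac{1}{\sqrt8}+o(1).
\end{equation*}
\end{corollary}

Case (i) of Corollary~\ref{cor1} uses no momentum and already improves on \eqref{eqcr} for every stepsize. With momentum, for $\kappa\gg n$ and $s\ll\sqrt n$, the time constant drops from about $\frac12\sqrt{n\kappa/s}$ to the optimal value, about $\frac12\sqrt{n\kappa}/s$. For instance, take $n=10^6$, $\kappa=10^8$ and $s=100$. The time constant of \algo is at least $500{,}000$, that of \algi is below $65{,}300$, and no minibatch algorithm goes below $55{,}200$.

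We can also compare with methods that evaluate the gradient of the whole sum once per iteration. Their optimal rate in high dimension is $(1-1/\sqrt\kappa)^2$ \citep{van18,dro22}, which is a time constant of at least $\sqrt\kappa/2$. Case (iii) improves on it by a factor arbitrarily close to $\sqrt2$, even though $s/n$ may tend to zero.

Finally, case (i) with $\gamma=1/\sqrt{\mu L}$ gives $T=(\sqrt\kappa+1)^2/(4p\sqrt\kappa)$. For $s=n$, this is the known rate of Peaceman--Rachford splitting \citep{gis17}, and it equals $T_\infty$ when $n$ is even.

\section{Proof of Theorem~\ref{th1}}

We replace $f_i$ by $f_i(x^\star+\cdot)-f_i(x^\star)-\ip{\nabla f_i(x^\star)}{\cdot}$, subtract $x^\star$ from $x^t,y^t,u^t$, and subtract $\nabla f_i(x^\star)$ from $g_i^t$. This preserves the iteration and the property $\sum_ig_i^t=0$. So we may assume that $x^\star=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$. Tables $g=(g_i)_{i=1}^n$ are equipped with the inner product of $\mathcal{X}^n$. We write $r\eqdef1/T$ and $\Lambda\eqdef L/a<1/\gamma$, and note that
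\begin{equation}
\ell=Lc-\mu a,\qquad\gamma\ell=a-c,\qquad\ell/\Lambda=Kac.\label{eqid}
\end{equation}

\paragraph{The Lyapunov function.}
Let $\tilde f_i(z)\eqdef\min_{z'}\big(f_i(z')+\frac{1}{2\gamma}\|z'-z\|^2\big)$ be the Moreau envelope of $f_i$. It is convex, with $\nabla\tilde f_i(z)=(z-\prox_{\gamma f_i}(z))/\gamma$. It is $\Lambda$-smooth, because its conjugate $f_i^*+\frac\gamma2\|\cdot\|^2$ is $(1/L+\gamma)$-strongly convex \citep{bau17}. Our normalization gives $\frac{\mu}{2c}\|z\|^2\leq\tilde f_i(z)\leq\frac\Lambda2\|z\|^2$. For $y\in\mathcal{X}$ and a table $g$ with zero sum, define
\begin{align*}
F(y,g)&\eqdef\sum_{i=1}^n\tilde f_i(y+\gamma g_i)-\frac\gamma2\sqn{g},\\
H(y,g)&\eqdef\sup_{z\in\mathcal{X}}\left\{F(z,g)+\ip{\nabla F(z,g)}{y-z}+\frac{\lambda}{2n\Lambda}\sqn{\nabla F(z,g)}\right\},
\end{align*}
where $\nabla F$ is the gradient in the first variable. The last term in $H$ will double the guaranteed descent, as in the optimized gradient method of \citet{kim16}.

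For any $F_0\in\mathbb{R}$ and $y_0\in\mathcal{X}$, we have
\begin{equation}
F(\cdot,g)\leq F_0+\frac{n\Lambda}{2}\sqn{\cdot-y_0}\quad\Longrightarrow\quad H(\cdot,g)\leq F_0+\frac{n\Lambda}{2(1-\lambda)}\sqn{\cdot-y_0}.\label{eqmaj}
\end{equation}
Indeed, let $w=\nabla F(z,g)$. The tangent of $F(\cdot,g)$ at $z$ lies below the quadratic on the left. Evaluating both at $y_0+w/(n\Lambda)$ gives $F(z,g)+\ip{w}{y_0-z}\leq F_0-\|w\|^2/(2n\Lambda)$. The expression in the supremum is therefore at most $F_0+\ip{w}{y-y_0}-(1-\lambda)\|w\|^2/(2n\Lambda)$. Maximizing over $w$ proves \eqref{eqmaj}.

The bounds on $\tilde f_i$ imply $-\frac{\gamma}{2c}\|g\|^2\leq F(y,g)\leq\frac{n\Lambda}{2}\|y\|^2$. Also $H\geq F$, by taking $z=y$. Using \eqref{eqid}, \eqref{eqmaj}, $\Lambda\leq L$ and $y^0=x^0$, we find that
\begin{equation*}
\Psi^t\eqdef V^t+2\sigma\ell H(y^t,g^t)
\end{equation*}
satisfies
\begin{equation}
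\Psi^t\geq\big(1-\sigma(\xi-1)\big)V^t,\qquad\Psi^0\leq\left(1+\frac{\sigma(\kappa-1)}{1-\lambda}\right)V^0.\label{eqsand}
\end{equation}
The sum of the first two terms in \eqref{eqc2} is positive, so $\sigma(\xi-1)\leq\sigma(\xi-1/\xi)<1$.

We now fix $t$, drop the superscript $t$, and write $+$ for $t+1$. We denote by $\mathbb{E}_t$ the expectation conditional on $\Omega^0,\ldots,\Omega^{t-1}$. For the analysis, we define $d_i$ by line~\ref{lined} of Algorithm~\ref{alg1} for \emph{every} $i\in[n]$. Then $z_i\eqdef u-\gamma d_i$ is the output of the prox, and
\begin{equation*}
v_i\eqdef g_i+d_i=\nabla f_i(z_i)=\nabla\tilde f_i(u+\gamma g_i).
\end{equation*}
Let $\bar d\eqdef\frac1n\sum_id_i$, so that $\nabla F(u,g)=n\bar d$. We split $\|d\|^2=P+Q$, where
\begin{equation*}
P\eqdef n\sqn{\bar d},\qquad Q\eqdef\sum_{i=1}^n\sqn{d_i-\bar d}.
\end{equation*}
The increment $\Delta\eqdef g^+-g$ has zero sum, and $\|\Delta\|^2=\alpha^2\big(\sum_{i\in\Omega}\|d_i\|^2-np^2\|d_\Omega\|^2\big)$. The mean and variance formulas for sampling without replacement give
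\begin{equation}
\begin{aligned}
\Expc{d_\Omega}&=\bar d,& n\,\Expc{\sqn{d_\Omega-\bar d}}&=\omega Q,\\
\Expc{\Delta_i}&=\tfrac{rB}{2}(d_i-\bar d),\qquad&\Expc{\sqn{\Delta}}&=r^2acY\left(\big(\tfrac1p-1\big)P+\big(\tfrac1p-\omega\big)Q\right).
\end{aligned}\label{eqmom}
\end{equation}

\paragraph{Comparison with the solution.}
As in \citet{zho20}, we consider the shifted function $h_i\eqdef f_i-\frac\mu2\|\cdot\|^2$. It is convex and $\ell$-smooth, so by \citet[Theorem 2.1.5]{nes04}, for all $z,z'$,
\begin{equation*}
h_i(z')\geq h_i(z)+\ip{\nabla h_i(z)}{z'-z}+\tfrac{1}{2\ell}\sqn{\nabla h_i(z')-\nabla h_i(z)}.
\end{equation*}
Let $S_i\eqdef\ip{v_i-\mu z_i}{Lz_i-v_i}=\ell\ip{\nabla h_i(z_i)}{z_i}-\|\nabla h_i(z_i)\|^2$. The inequality for $(z,z')=(z_i,0)$ reads $\ell\big(2f_i(z_i)-\ip{v_i}{z_i}\big)\leq S_i$. Adding the inequality for $(0,z_i)$ shows that $S_i\geq0$. Since $\sigma\in[0,1]$,
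\begin{equation}
\sigma\ell\sum_{i=1}^n\big(2f_i(z_i)-\ip{v_i}{z_i}\big)\leq\sum_{i=1}^nS_i.\label{eqsec}
\end{equation}
We expand both sums, using $\sum_ig_i=0$ and $\tilde f_i(u+\gamma g_i)=f_i(z_i)+\frac\gamma2\|v_i\|^2$:
\begin{align*}
\sum_i\big(2f_i(z_i)-\ip{v_i}{z_i}\big)&=2F(u,g)-n\ip{\bar d}{u}-\gamma\ip{g}{d},\\
\sum_iS_i&=\sum_i\ip{g_i-\mu u+cd_i}{Lu-g_i-ad_i}\\
&=-n\mu L\sqn{u}-\sqn{g}+(Lc+\mu a)n\ip{\bar d}{u}-(a+c)\ip{g}{d}-ac\sqn{d}.
\end{align*}
By \eqref{eqid}, $A=Lc+\mu a+\sigma\ell$ and $B=a+c-\sigma\gamma\ell$. Hence \eqref{eqsec} becomes
\begin{equation}
W\eqdef n\mu L\sqn{u}+\sqn{g}+2\sigma\ell F(u,g)\leq An\ip{\bar d}{u}-B\ip{g}{d}-ac(P+Q).\label{eqkey}
\end{equation}

\paragraph{Evolution of $V$.}
We have $x^+=\hat x-\beta d_\Omega$, with $\hat x\eqdef(1-r)x+ru$ and $\|\hat x\|^2\leq(1-r)\|x\|^2+r\|u\|^2$. Moreover, $2\mu L\beta=rA$ and $\mu L\beta^2=r^2acX$. Expanding the squares and using \eqref{eqmom}, we obtain
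\begin{align}
\Expc{V^+}&\leq(1-r)V+r\big(n\mu L\sqn{u}+\sqn{g}\big)-rAn\ip{\bar d}{\hat x}+rB\ip{g}{d}\notag\\
&\quad+r^2ac\left(X+\big(\tfrac1p-1\big)Y\right)P+r^2ac\left(\omega X+\big(\tfrac1p-\omega\big)Y\right)Q.\label{eqV}
\end{align}

\paragraph{Evolution of $H$.}
By smoothness of the $\tilde f_i$ and $\sum_i\Delta_i=0$, for every $z\in\mathcal{X}$,
\begin{equation*}
F(z,g^+)\leq F(u,g)+\gamma\ip{d}{\Delta}+n\ip{\bar d}{z-u}+\frac{n\Lambda}{2}\sqn{z-u}-\frac{\gamma(1-\gamma\Lambda)}{2}\sqn{\Delta}.
\end{equation*}
We discard the last term, complete the square, and apply \eqref{eqmaj} with $y_0=u-\bar d/\Lambda$. Since $y^+=u-\lambda d_\Omega/\Lambda$,
\begin{equation*}
H(y^+,g^+)\leq F(u,g)+\gamma\ip{d}{\Delta}-\frac{P}{2\Lambda}+\frac{n\sqn{\bar d-\lambda d_\Omega}}{2\Lambda(1-\lambda)}.
\end{equation*}
By \eqref{eqmom}, the numerator of the last fraction has expectation $(1-\lambda)^2P+\lambda^2\omega Q$, and $\Expc{\ip{d}{\Delta}}=rBQ/2$. Furthermore, taking $z=u$ in the definition of $H$ gives
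\begin{equation*}
F(u,g)\leq H(y,g)+n\ip{\bar d}{u-y}-\frac{\lambda P}{2\Lambda}.
\end{equation*}
Applying this bound to a fraction $1-r$ of $F(u,g)$ yields
\begin{align}
\Expc{H(y^+,g^+)}&\leq(1-r)H(y,g)+rF(u,g)+(1-r)n\ip{\bar d}{u-y}\notag\\
&\quad-\frac{\lambda(2-r)}{2\Lambda}P+\left(\frac{\lambda^2\omega}{2\Lambda(1-\lambda)}+\frac{r\gamma B}{2}\right)Q.\label{eqH}
\end{align}

\paragraph{Conclusion.}
We add \eqref{eqV} and $2\sigma\ell$ times \eqref{eqH}. The sum contains $rW$, which we bound by \eqref{eqkey}. The terms in $\ip{g}{d}$ cancel. Since $u-\hat x=(1-r)(u-x)$, the other inner products add up to
\begin{equation*}
(1-r)n\ip{\bar d}{rA(u-x)+2\sigma\ell(u-y)},
\end{equation*}
which is zero by the choice of $\theta$. Next, \eqref{eqid} gives $\ell/\Lambda=Kac$ and $\gamma\ell B\leq(a-c)(a+c)=ac(\xi-1/\xi)$. Denoting by $\Gamma_1$ and $\Gamma_2$ the left-hand sides of \eqref{eqc1} and \eqref{eqc2}, we arrive at
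\begin{equation*}
\Expc{\Psi^{t+1}}\leq(1-r)\Psi^t+r^2ac\big((\Gamma_1-T)P+(\Gamma_2-T)Q\big)\leq(1-r)\Psi^t.
\end{equation*}
Thus $\Exp{\Psi^t}\leq(1-r)^t\Psi^0$, and \eqref{eqrate} follows from \eqref{eqsand}. Finally, $\sum_t\Exp{V^t}<\infty$, so $V^t\to0$ almost surely.\qed

\section{Proofs of Corollaries~\ref{cor1} and \ref{cor2}}

\paragraph{Corollary~\ref{cor1}(i).}
For $\sigma=0$, the stated $T$ is the smallest one satisfying \eqref{eqc1} and \eqref{eqc2}. The arithmetic--geometric mean inequality gives $X,Y\geq1$, so $T\geq1$. The two terms in \eqref{eqcr} are $\frac{A}{2\gamma\mu L}$ and $\frac{B}{2p}$. Since $\gamma A+B=2ac$,
\begin{equation*}
X+\frac Yp=\frac{\gamma A}{2ac}\cdot\frac{A}{2\gamma\mu L}+\frac{B}{2ac}\cdot\frac{B}{2p}\leq T_{\mathrm{CR}}(\gamma).
\end{equation*}
It remains to observe that $T\leq X+Y/p-\min\{X,Y\}$.

\paragraph{Estimates for (ii) and (iii).}
We have $1<\xi_0\leq\sqrt\kappa$ and $(n-1+\kappa)/\xi_0=(n-1+1/\kappa)\xi_0=R$. In particular,
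\begin{equation}
\kappa\leq\xi_0R\leq2s\xi_0T_s.\label{eqk}
\end{equation}
Expanding the squares gives
\begin{equation*}
4X=(1+\sigma)^2\frac\kappa\xi+(1-\sigma)^2\frac\xi\kappa+2(1-\sigma^2),\qquad4Y=\frac{(1+\sigma)^2}{\xi}+(1-\sigma)^2\xi+2(1-\sigma^2).
\end{equation*}
Consequently, if $\xi=m\xi_0$ with $m\geq1$,
\begin{align}
U\eqdef\frac{X+(n-1)Y}{s}&=\frac{\big((1+\sigma)^2/m+(1-\sigma)^2m\big)R+2(1-\sigma^2)n}{4s}\leq m(1+\sigma^2)T_s,\label{eqU}\\
G\eqdef X-Y&=\frac{\kappa-1}{4\xi}\left((1+\sigma)^2-(1-\sigma)^2\frac{\xi^2}{\kappa}\right)\leq\frac{(1+\sigma)^2\kappa}{4\xi}.\label{eqG}
\end{align}
Note that $U=Y/p+G/s$. The first two terms of \eqref{eqc1} sum to $Y/p+G$, and those of \eqref{eqc2} sum to $Y/p+\omega G$.

\paragraph{Corollary~\ref{cor1}(ii).}
Here $m=1$, $G\geq0$, $\sigma\leq1/3$ and $T\geq2$. We have $G\leq4\kappa/(9\xi)$, $\sigma^2T_s\leq\lambda T/9=\sqrt\kappa/9$, and
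\begin{equation*}
\sigma\lambda K(2T-1)T=\frac{\kappa-\xi}{3\xi}\left(2-\frac1T\right)\geq\frac{\kappa}{2\xi}-\frac12.
\end{equation*}
Since $Y/p\leq U$, it follows that $\Gamma_1\leq T_s+\sqrt\kappa/9+1/2\leq T$.

For \eqref{eqc2}, we use $\lambda^2T^2=\kappa$, $1-\lambda=T_s/T$, $\omega\leq1/s$, \eqref{eqk} and $\sigma\leq1/\xi$:
\begin{equation*}
\Gamma_2\leq(1+\sigma^2)T_s+\frac{\sigma\kappa T}{sT_s}+\sigma\left(\xi-\frac1\xi\right)T\leq T_s+3\sigma\xi T=T.
\end{equation*}
Lastly, $\sigma(\xi-1)\leq1/3$ and $\sigma/(1-\lambda)\leq\sqrt\kappa/3$, so $C\leq\frac32(1+\kappa^{3/2}/3)\leq2\kappa^{3/2}$.

\paragraph{Corollary~\ref{cor1}(iii).}
Fix $\lambda$ and let $m=\sqrt{s/s_{\mathrm{c}}}\to\infty$. All estimates below are uniform in $n,s,\kappa$. We have $1\leq T_s=\sqrt\kappa/m^2$, so $m\leq\xi\leq m\sqrt\kappa\leq\kappa/m$. Thus $\xi\in(1,\kappa)$, $\sigma\to0$, $K\to1$ and $T\to\infty$.

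By \eqref{eqU}, both $Y/p$ and $Y/p+\omega G$ are at most $(X+nY)/s\leq2U\leq4\sqrt\kappa/m=o(T)$. By \eqref{eqk}, the third term of \eqref{eqc2} is $\mathcal{O}(\kappa/(s\xi))=o(T)$. Together with \eqref{eqG}, this gives
\begin{equation*}
\Gamma_1\leq o(T)+\frac{\kappa}{4\xi}\left(1-\frac{1}{\lambda^2}+o(1)\right),\qquad\Gamma_2\leq(\lambda+o(1))T.
\end{equation*}
Both are at most $T$ for $m$ large enough.

\paragraph{Corollary~\ref{cor2}.}
Theorem~\ref{th2} implies $T^\star\geq\max\{T_s,T_\infty\}$. We have $\sqrt\kappa=(s/s_{\mathrm{c}})T_s$, and $\kappa'\geq2\kappa/3$ gives $T_\infty\geq\sqrt{\kappa'}/4\geq\sqrt\kappa/5$. With Corollary~\ref{cor1}(ii), this proves the first chain of inequalities. If $s/s_{\mathrm{c}}\to\infty$, then $n\to\infty$ and $\kappa'/\kappa\to1$, which gives the last lower bound. The last upper bound is Corollary~\ref{cor1}(iii) with $\lambda$ arbitrarily close to $1$.\qed

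\section{Proof of Theorem~\ref{th2}}

Lower bounds for finite sums are commonly obtained by distributing the links of a quadratic chain among the functions \citep{arj15,woo16,xie19}. We use a weighted tree in place of the chain. The binomial counting follows \citet{lan18}. Flattening the links near zero and rotating them at random is an idea of \citet{woo16}; we let the threshold grow with $\|x\|$ to handle unbounded queries.

Let $I_1,\ldots,I_N$, with $N\geq2$, be disjoint subsets of $[n]$ of equal size $k\geq1$. Let $\pi\eqdef\mathbb{P}(I_1\cap\Omega^0\neq\emptyset)$ and $\nu\eqdef n\mu/(k\ell)$. Define $\varphi,\psi>0$ by
\begin{equation*}
\varphi^2\eqdef\frac{\nu+1}{2\nu+N},\qquad\psi^2\eqdef\frac{\nu+N-1}{2\nu+N}=1-\varphi^2,
\end{equation*}
and consider the quadratic equation
\begin{equation}
(\varphi-\psi\tau)\big(\psi-(N-1)\varphi\tau\big)-\nu\tau=0.\label{eqtau}
\end{equation}
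In terms of $q\eqdef\tau\sqrt{N-1}$, it reads $q+1/q=2\sqrt{(\nu+1)(\nu+N-1)/(N-1)}>2$. We take the smaller root, so that $q\in(0,1)$ and
\begin{equation}
\frac{1}{1-q^2}=\frac12+\frac12\sqrt{\frac{(\nu+1)(\nu+N-1)}{\nu(\nu+N)}}.\label{eqq}
\end{equation}
The left-hand side of \eqref{eqtau} is negative at $\varphi/\psi$, so $\varphi-\psi\tau>0$. We will prove that
\begin{equation}
\sup\frac{\Exp{V^t}}{V^0}\geq\big(1-\pi(1-q^2)\big)^t.\label{eqlow}
\end{equation}
This implies the theorem. For $(N,k)=(n,1)$, we have $\pi=s/n$ and $\nu=n/(\kappa-1)$, and \eqref{eqq} equals $(n+R)/(2n)$, so $\pi(1-q^2)=1/T_s$. For $(N,k)=(2,\lfloor n/2\rfloor)$, we have $\pi\leq1$ and $\nu=2/(\kappa'-1)$, and \eqref{eqq} equals $T_\infty$.

\paragraph{The functions.}
A \emph{word} is a finite sequence of letters from $[N]$ in which consecutive letters differ. For a nonempty word $v$, let $|v|$ be its length, $v^-$ the word obtained by deleting its last letter, and $I(v)$ the set $I_j$ indexed by that letter. Fix an integer $M\geq\max\{t,1\}$. Let $\mathcal{W}$ and $\mathcal{W}'$ be the sets of nonempty words of length at most $M$ and $M+1$, respectively, and let $J\eqdef|\mathcal{W}'|$.

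Let $(e_v)_{v\in\mathcal{W}}$ be an orthonormal family in $\mathcal{X}=\mathbb{R}^D$, with $D>J$. For $x\in\mathcal{X}$ and $v\in\mathcal{W}$, write $x_v\eqdef\ip{e_v}{x}$. By convention, $x_\emptyset\eqdef1$, and $x_v\eqdef\tau^{M+1}$ if $|v|=M+1$. The \emph{link} of $v\in\mathcal{W}'$ is the affine function $b_v(x)\eqdef\varphi x_{v^-}-\psi x_v$. For $\delta\in[0,1/(8J))$, we set $\zeta\eqdef4\delta J\ell$, $\rho(x)\eqdef\sqrt{1+\|x\|^2}$, and
\begin{equation}
f_i(x)\eqdef\frac{\mu+\zeta}{2}\sqn{x}+\frac{\ell-2\zeta}{2}\sum_{v\in\mathcal{W}':\,i\in I(v)}\big(b_v(x)-\delta\rho(x)\big)_+^2.\label{eqf}
\end{equation}

Let us check the assumptions. The gradient of $f_i$ is locally Lipschitz, and $f_i$ is twice differentiable outside a null set. It thus suffices to bound the Hessian almost everywhere. The Hessian of $\frac12(b_v-\delta\rho)_+^2$ is zero where $b_v<\delta\rho$. Where $b_v>\delta\rho$, it is
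\begin{equation*}
(\nabla b_v-\delta\nabla\rho)(\nabla b_v-\delta\nabla\rho)^\top-\delta(b_v-\delta\rho)\nabla^2\rho.
\end{equation*}
Since $\|\nabla b_v\|\leq1$, $\|\nabla\rho\|\leq1$, $b_v\leq\rho$ and $\|\nabla^2\rho\|\leq1/\rho$, this matrix is within $4\delta$ of $\nabla b_v\nabla b_v^\top$ in operator norm. Links of words with the same last letter involve disjoint coordinates, so their gradients are orthogonal. Hence the eigenvalues of $\nabla^2f_i$ lie between $(\mu+\zeta)-\zeta=\mu$ and $(\mu+\zeta)+(\ell-2\zeta)+\zeta=L$. This remains true if some links are removed from \eqref{eqf}.

\paragraph{The solution.}
The $f_i$ are invariant under the reflection about the span of the $e_v$, so $x^\star$ and all $\nabla f_i(x^\star)$ lie in this span. Therefore
\begin{equation*}
V^0=\sum_{v\in\mathcal{W}}E_v(\delta),\qquad E_v(\delta)\eqdef n\mu L\ip{e_v}{x^\star}^2+\sum_{i=1}^n\ip{e_v}{\nabla f_i(x^\star)}^2,
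\end{equation*}
and $E_v(\delta)$ depends neither on $D$ nor on the orthonormal family. As $\delta\to0$, the gradients converge pointwise to those for $\delta=0$. Uniform strong convexity and smoothness then give $E_v(\delta)\to E_v(0)$.

For $\delta=0$, consider $x=\sum_{v\in\mathcal{W}}\tau^{|v|}e_v$. All links $b_v(x)=(\varphi-\psi\tau)\tau^{|v|-1}$ are positive, and
\begin{equation*}
\ip{e_v}{\nabla f_i(x)}=\tau^{|v|-1}\cdot
\begin{cases}
\mu\tau-\ell\psi(\varphi-\psi\tau)&\text{if }i\in I(v),\\
\mu\tau+\ell\varphi\tau(\varphi-\psi\tau)&\text{if $i$ is in one of the $N-1$ other sets }I_j,\\
\mu\tau&\text{otherwise.}
\end{cases}
\end{equation*}
The sum over $i$ vanishes by \eqref{eqtau}, so $x=x^\star$. It follows that $E_v(0)$ is a fixed positive multiple of $\tau^{2|v|}$. There are $N(N-1)^{m-1}$ words of length $m$, so $\sum_{|v|=m}E_v(0)$ is proportional to $q^{2m}$.

\paragraph{The words that can be discovered.}
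Let $\mathcal{K}^0$ contain only the empty word, and let
\begin{equation*}
\mathcal{K}^{j+1}\eqdef\mathcal{K}^j\cup\{v\in\mathcal{W}:\ v^-\in\mathcal{K}^j,\ I(v)\cap\Omega^j\neq\emptyset\}.
\end{equation*}
The set $\mathcal{K}^j$ is closed under taking prefixes, and its words have length at most $j$. Fix $v\in\mathcal{W}$. As long as $v\notin\mathcal{K}^j$, its longest prefix in $\mathcal{K}^j$ gains one letter with probability $\pi$, independently of the past, and is otherwise unchanged. Thus $\mathbb{P}(v\notin\mathcal{K}^t)=\mathbb{P}(Z<|v|)$, where $Z$ is binomial with parameters $t$ and $\pi$. Summing over the lengths gives
\begin{equation}
\frac{\sum_v\mathbb{P}(v\notin\mathcal{K}^t)E_v(0)}{\sum_vE_v(0)}=\Exp{\frac{q^{2Z}-q^{2M}}{1-q^{2M}}}\geq\big(1-\pi(1-q^2)\big)^t-q^{2M}.\label{eqbin}
\end{equation}

\paragraph{The other directions remain hidden.}
Let $\delta>0$, and draw the orthonormal family $(e_v)$ uniformly at random. We condition on the seed and on all the sets $\Omega^j$, which makes the sets $\mathcal{K}^j$ deterministic.

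We introduce an auxiliary run of the algorithm. In iteration $j<t$, a query to $f_i$ is answered using the function $f_i^j$ obtained by keeping in \eqref{eqf} only the links with $v^-\in\mathcal{K}^j$. For $i\in\Omega^j$, let $\mathcal{K}_i^j\subset\mathcal{K}^{j+1}$ be the union of $\mathcal{K}^j$ and the words of these links. By induction, the queries in iteration $j$ of the auxiliary run depend only on the $e_v$ with $v\in\mathcal{K}^j$. The reply for index $i$, including its point $z'$, depends only on the $e_v$ with $v\in\mathcal{K}_i^j$.

Conditionally on the latter vectors, each $e_w$ with $w\notin\mathcal{K}_i^j$ is uniform on the unit sphere of a subspace of dimension at least $D-J$. By Markov's inequality,
\begin{equation*}
\mathbb{P}\left(|\ip{e_w}{z'}|\geq\frac\delta2\rho(z')\right)\leq\frac{4}{\delta^2(D-J)}.
\end{equation*}
Let $\mathcal{G}$ be the event that none of these inequalities occurs, for any $j<t$, $i\in\Omega^j$ and $w\in\mathcal{W}\setminus\mathcal{K}_i^j$. Its probability is at least $1-4tsJ/(\delta^2(D-J))$.

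Suppose that the link of $v$ was removed from $f_i$ to form $f_i^j$. Then $v^-\notin\mathcal{K}^j$, and hence $v\notin\mathcal{K}^j$. Neither word belongs to $\mathcal{K}_i^j$, because the link of $v$ was removed and $v^-$ has a different last letter. On $\mathcal{G}$, we therefore have $b_v(z')<\delta\rho(z')$; for $|v|=M+1$, this uses that the constant term of $b_v$ is negative. So $f_i$ and $f_i^j$ coincide near $z'$. In particular, $z'+\gamma\nabla f_i(z')=z$ for the query $(z,\gamma)$, and the auxiliary reply is the true one. By induction, the true and auxiliary runs coincide on $\mathcal{G}$.

\paragraph{Conclusion.}
Let $\mathbf{o}\eqdef(\sqrt{n\mu L}\,x^t,g_1^t,\ldots,g_n^t)\in\mathcal{X}^{n+1}$ be the output of the auxiliary run. Write the corresponding exact vector as $\mathbf{k}+\mathbf{h}$, where $\mathbf{k}$ collects the components along the $e_v$ with $v\in\mathcal{K}^t$. The number $\|\mathbf{h}\|^2=\sum_{v\notin\mathcal{K}^t}E_v(\delta)$ does not depend on the family. Let $\mathbf{w}$ be the unit vector in the direction of $\mathbf{o}-\mathbf{k}$, or zero if $\mathbf{o}=\mathbf{k}$. On $\mathcal{G}$,
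\begin{equation*}
V^t=\sqn{\mathbf{o}-\mathbf{k}-\mathbf{h}}\geq\sqn{\mathbf{h}}-\ip{\mathbf{w}}{\mathbf{h}}^2.
\end{equation*}
Given the $e_v$ with $v\in\mathcal{K}^t$, the vector $\mathbf{w}$ is fixed. Each of the $n+1$ blocks of $\mathbf{h}$ is then uniform on a sphere of fixed radius in a subspace of dimension at least $D-J$. The Minkowski and Cauchy--Schwarz inequalities, applied over the blocks, give $\mathbb{E}[\ip{\mathbf{w}}{\mathbf{h}}^2]\leq\|\mathbf{h}\|^2/(D-J)$. Using $V^t\geq0$ outside $\mathcal{G}$ and removing the conditioning, we obtain
\begin{equation*}
\Exp{V^t}\geq\left(1-\frac{1+4tsJ/\delta^2}{D-J}\right)\sum_{v\in\mathcal{W}}\mathbb{P}(v\notin\mathcal{K}^t)E_v(\delta).
\end{equation*}
This holds on average over the orthonormal family, and hence for at least one family. We divide by $V^0$ and let $D\to\infty$, then $\delta\to0$, then $M\to\infty$. With \eqref{eqbin}, this proves \eqref{eqlow}.\qed

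\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2018)]{all18}
Allen-Zhu, Z. (2018). Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18(221):1--51.

\bibitem[Arjevani and Shamir(2015)]{arj15}
Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. In \emph{Proc. of NIPS}.

\bibitem[Bauschke and Combettes(2017)]{bau17}
Bauschke, H.~H. and Combettes, P.~L. (2017). \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition.

\bibitem[Condat et~al.(2025)]{con25}
Condat, L., Gasanov, E., and Richt\'arik, P. (2025). The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409.

\bibitem[Condat and Richt\'arik(2024)]{con24}
Condat, L. and Richt\'arik, P. (2024). A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951.

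\bibitem[Defazio(2016)]{def16}
Defazio, A. (2016). A simple practical accelerated method for finite sums. In \emph{Proc. of NIPS}, pages 676--684.

\bibitem[Drori and Taylor(2022)]{dro22}
Drori, Y. and Taylor, A. (2022). On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 68:101590.

\bibitem[Giselsson and Boyd(2017)]{gis17}
Giselsson, P. and Boyd, S. (2017). Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 62(2):532--544.

\bibitem[Kim and Fessler(2016)]{kim16}
Kim, D. and Fessler, J.~A. (2016). Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159:81--107.

\bibitem[Lan and Zhou(2018)]{lan18}
Lan, G. and Zhou, Y. (2018). An optimal randomized incremental gradient method. \emph{Math. Program.}, 171:167--215.

\bibitem[Nesterov(2004)]{nes04}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.

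\bibitem[Qian et~al.(2021)]{qia21}
Qian, X., Qu, Z., and Richt\'arik, P. (2021). L-SVRG and L-Katyusha with arbitrary sampling. \emph{J. Mach. Learn. Res.}, 22. arXiv:1906.01481.

\bibitem[Van~Scoy et~al.(2018)]{van18}
Van~Scoy, B., Freeman, R.~A., and Lynch, K.~M. (2018). The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2(1):49--54.

\bibitem[Woodworth and Srebro(2016)]{woo16}
Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In \emph{Proc. of NIPS}. arXiv:1605.08003.

\bibitem[Xie et~al.(2019)]{xie19}
Xie, G., Luo, L., and Zhang, Z. (2019). A general analysis framework of lower complexity bounds for finite-sum optimization. arXiv:1908.08394.

\bibitem[Zhou et~al.(2020)]{zho20}
Zhou, K., So, A. M.-C., and Cheng, J. (2020). Boosting first-order methods by shifting objective: New schemes with faster worst-case rates. In \emph{Proc. of NeurIPS}. arXiv:2005.12061.

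\end{thebibliography}
\end{document}
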